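\documentclass[11pt]{article}

\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\s}[1]{\mathbf{#1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Discrete-Time Geometric Optimal Control without Normality:\\ Convergence Rates and a First-Order Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the convergence of discrete-time optimal control problems on manifolds when abnormal minimizers are not excluded. The setting is a complete, bracket-generating, driftless system with quadratic cost and fixed endpoints, integrated exactly over $n$ equal steps with constant controls. If brackets of length at most six span the tangent spaces, then the optimal value converges at the rate $O(1/n)$, uniformly on compact sets and with no assumption on the minimizers. For length $r>6$ we obtain $O(n^{-4/(r-2)})$. First order cannot be improved. For two controls, along a short regular abnormal minimizer of corank one with nonconstant control, the relative error is $2/n+O(n^{-3/2})$, and discrete optimal controls asymptotically stop for exactly two consecutive steps. For analytic data the first-order barrier persists for piecewise polynomial controls of every degree, provided that the planar development of the minimizer contains no polynomial arc. Finally, on free nilpotent Lie groups of large step, the order of convergence for piecewise constant controls can be arbitrarily small, even at an analytic minimizer.
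\end{abstract}

\section{Introduction}

An optimal control problem on a manifold is commonly solved by dividing time into $n$ steps and optimizing over a finite sequence of controls. Kipka and Gupta \cite{KG} derived a maximum principle for the resulting discrete-time problems, related it to Lie group variational integrators, and proved exact penalization under a normality condition. Their results concern a fixed $n$. We ask what such a discrete problem computes as $n\to\infty$ when the continuous problem is not normal.

The usual convergence theory sets this case aside. Error estimates for Runge--Kutta and variational discretizations assume smoothness and coercivity \cite{Hager,OJM}. Reachability and convergence under control sampling have been obtained by excluding abnormal lifts \cite{BT1,BT2}. Yet abnormal minimizers occur in the most basic problem of geometric control, the minimization of energy for a driftless system \cite{Montgomery,LS}, and they need not be smooth \cite{CJM,CLN}. The performance of integrators near an abnormal minimizer was studied, in the Martinet case, in \cite{CHV}.

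For driftless systems two estimates are elementary. If the endpoint map is a submersion at a minimizer, then averaging the control over each step and applying the inverse function theorem gives an error $O(n^{-2})$ in the optimal value. In general, averaging and the ball--box theorem give $O(n^{-1/r})$, where $r$ is the length of the brackets needed to span the tangent spaces. In this paper we show that for $r\le6$ the worst-case order is exactly one, and we describe the mechanism which prevents a higher order.

\subsection{Organization and Contributions}

We write $V$ for the continuous optimal value and $V_n$ for the discrete one. All results concern the fixed-endpoint problem and the exactly integrated scheme of Section \ref{sec:defs}.

In Section \ref{sec:conv} we prove that $V_n-V=O(1/n)$ when $r\le6$ and that $V_n-V=O(n^{-4/(r-2)})$ when $r>6$ (Theorem \ref{thm:conv}). The estimate is uniform for endpoints in a compact set and requires neither normality, uniqueness, nor smoothness of minimizers. We also show that discrete optimal controls are bounded independently of $n$.

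In Section \ref{sec:abn} we turn to systems with two controls and to the regular abnormal minimizers of Liu and Sussmann \cite{LS}. For a short arc of corank one with nonconstant control, Theorem \ref{thm:pause} gives
\[
V_n=V\left(1+\frac2n+O(n^{-3/2})\right).
\]
The coefficient $2$ depends on neither the vector fields nor the dimension. It counts steps: the discrete optimal control tends to zero on two consecutive steps and to the continuous control on all others. As a consequence, normalized costates diverge and a globally exact penalty parameter must grow at least like $n^3$. Theorem \ref{thm:barrier} shows that raising the polynomial degree of the controls does not raise the order, provided that the data are analytic and the development of the arc has no polynomial piece.

In Section \ref{sec:slow} we show that a restriction on $r$ is necessary. For every $\beta>0$ there is a nilpotent Lie group with an analytic minimizer for which $V_n-V\ge n^{-\beta}$ for large $n$ (Theorem \ref{thm:slow}).

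Several earlier ideas enter the proofs. Correcting an endpoint by inserting short paths at several points of a curve is a technique from the regularity theory of geodesics; see \cite{HL}. Estimates of the kind in Lemma \ref{lem:osc} were proved by Lokutsievskiy and Zelikin \cite{LZ}; we give a proof of the exponent needed here. The rigidity of regular abnormal arcs is due to Bryant and Hsu \cite{BH}, and Lemma \ref{lem:rigid} is a quantitative form of the minimality arguments of \cite{LS,AS}. Related effects are known in two other settings: abnormal curves affect the convergence of word metrics on nilpotent groups \cite{BL,Bodart}, and positive quadratic functionals produce order barriers for splitting methods \cite{BLM}.

\subsection{Definitions, Notations, and Standing Assumptions}
\label{sec:defs}

Let $X_1,\dots,X_m$ be smooth vector fields on a connected manifold $Q$ of dimension $\nu$. For $u\in\R^m$ we write $X_u=\sum_a u^aX_a$.

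\begin{definition}
Given $q_0,q_*\in Q$, the \emph{continuous value} $V$ is the infimum of $\int_0^1|u|^2\,dt$ over controls which steer $\dot q=X_u(q)$ from $q_0$ to $q_*$.
\end{definition}

\begin{definition}
The \emph{discrete value} $V_n$ is the infimum of $J(\s u)=\frac1n\sum_{i=0}^{n-1}|u_i|^2$ over control sequences $\s u$ for which
\begin{equation}
\label{eq:scheme}
q_{i+1}=F(q_i,u_i):=\exp(X_{u_i}/n)(q_i),\qquad q_n=q_*.
\end{equation}
\end{definition}

For left-invariant fields on a Lie group, \eqref{eq:scheme} is the update $g_{i+1}=g_i\exp(X_{u_i}/n)$. We identify control sequences with step functions, so that $V_n\ge V$. The intervals of the time mesh are called \emph{cells}.

The \emph{length} of a controlled path is $\int|u|$. The infimum of lengths is the sub-Riemannian distance $d(q_0,q_*)=\sqrt V$.

\medskip
\noindent\textbf{Standing Assumptions:} \emph{The brackets of $X_1,\dots,X_m$ of length at most $r$ span every tangent space, and $(Q,d)$ is complete.}
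\medskip

Under these assumptions closed balls are compact, optimal controls exist, and they satisfy $|u|=d(q_0,q_*)$ almost everywhere \cite{ABB}.

A \emph{segment} with increment $\Delta\in\R^m$ is a path $t\mapsto\exp(tX_\Delta)(q)$, $0\le t\le1$. A chain of $n$ segments defines a control sequence of cost
\begin{equation}
\label{eq:cost}
J=n\sum_{i=0}^{n-1}|\Delta_i|^2.
\end{equation}
We write $\|\cdot\|_p$ for the $L^p$ norm, $\|\cdot\|$ for $\|\cdot\|_2$, $u_I$ for the mean of $u$ over an interval $I$, and $\dist$ for an auxiliary Riemannian distance. The letters $c$ and $C$ denote positive constants independent of $n$.

\subsubsection{Two Classical Tools}

We use the ball--box theorem in the following form \cite{NSW,Morbidelli}.

\begin{theorem}
\label{thm:ballbox}
For each compact set there are constants $N_0$ and $C$ with the following property. Any two sufficiently close points $q,q'$ of the set satisfy $d(q,q')\le C\dist(q,q')^{1/r}$ and are joined by $N_0$ segments of total length at most $Cd(q,q')$.
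\end{theorem}

The \emph{signature} $S(u)$ of a control is the noncommutative series with coefficients
\[
S_{a_1\dots a_k}(u)=\int_{t_1<\dots<t_k}u^{a_1}(t_1)\cdots u^{a_k}(t_k)\,dt_1\cdots dt_k.
\]
Its part of degree $k$ is its $k$th \emph{level}. Concatenation of paths multiplies signatures, reversal inverts them, and $\log S(u)$ is a Lie series \cite{Chen}. For a path of small length $\ell$ from $q$ to $q'$ and a smooth function $f$, repeated integration gives
\begin{equation}
\label{eq:chen}
f(q')=f(q)+\sum_{k=1}^6\ \sum_{a_1,\dots,a_k}S_{a_1\dots a_k}(u)\,X_{a_1}\cdots X_{a_k}f(q)+O(\ell^7).
\end{equation}
Given a bracket $B$ of length $k$ and $t\in\R$, an iterated group commutator provides a path with signature $1+tB+(\text{higher levels})$. It has a bounded number of segments and length $O(|t|^{1/k})$.

\section{Convergence without a Constraint Qualification}
\label{sec:conv}

Our first result makes no assumption on the minimizers.

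\begin{theorem}
\label{thm:conv}
Let $\alpha=1$ if $r\le6$ and $\alpha=4/(r-2)$ if $r>6$. Under the standing assumptions, for every compact $\cK\subset Q$ there are $C$ and $n_0$ such that for $q_0,q_*\in\cK$ and $n\ge n_0$,
\begin{equation}
\label{eq:conv}
0\le V_n-V\le Cn^{-\alpha}.
\end{equation}
Moreover, every optimal control sequence satisfies $\max_i|u_i|\le C\sqrt{V_n}$.
\end{theorem}

Increasing $r$ if necessary, we assume throughout this section that $r\ge6$, so that $\alpha=4/(r-2)$. All paths considered remain in a fixed compact set, and the constants are uniform for $q_0,q_*\in\cK$.

\subsection{Restoring the Endpoint}

For scalar functions on an interval $I$ let
\[
\omega(f,g)=\iint_{s<t}\bigl(f(s)g(t)-g(s)f(t)\bigr)\,ds\,dt.
\]
The \emph{area} of a control $v$ on $I$ is $\cA_I(v)=(\omega(v^a,v^b))_{a<b}$. The mean and the area determine the first two levels of the signature. If $g$ has mean zero, then integration by parts gives
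\begin{equation}
\label{eq:omega}
\omega(f,g)=2\int_I\Bigl(\int^tf\Bigr)g(t)\,dt.
\end{equation}

\begin{lemma}
\label{lem:area}
There are $N_1\ge6$ and $C$, depending only on $m$, with the following property. Divide $I$ into $N$ equal cells, where $N_1\le N\le2N_1$. For any $v\in L^2(I;\R^m)$ and $A=(A_{ab})_{a<b}$ there is a control $w$, constant on these cells and orthogonal to $v$ and to all polynomials of degree at most five, such that
\[
\cA_I(v+w)=\cA_I(v)+A,\qquad\|w\|^2\le C|A|/|I|.
\]
\end{lemma}

\begin{proof}
By scaling we may take $I=[0,1]$. On scalar step functions $\omega$ has matrix $N^{-2}\operatorname{sign}(j-i)$. Subtracting consecutive rows shows that its kernel has dimension at most one. Put $p=6+2m+m^2$ and $N_1=2p+2$. On a subspace of codimension $p$ the form has rank at least $N-1-2p>0$. By compactness of the Grassmannian, its norm on such subspaces is bounded below.

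We can therefore choose, for the pairs $a<b$ in turn, step functions $f_{ab},g_{ab}$ with
\[
\omega(f_{ab},g_{ab})=A_{ab},\qquad\|f_{ab}\|^2+\|g_{ab}\|^2\le C|A_{ab}|,
\]
which are orthogonal to the polynomials of degree at most five, to the components of $v$ and their primitives, and to the primitives of the functions chosen for earlier pairs. Let $w=\sum(f_{ab}e_a+g_{ab}e_b)$, where $(e_a)$ is the standard basis. All cross terms in the area vanish by \eqref{eq:omega}.
\end{proof}

The next lemma collects the errors made on many intervals and removes them with a bounded number of segments.

\begin{lemma}
\label{lem:repair}
Let $u,v$ be controls bounded by $M$, and partition $[0,1]$ into intervals $I$ of length at most $H$. Suppose that on each $I$ we have $\cA_I(v)=\cA_I(u)$ and that $v-u$ is orthogonal to the polynomials of degree at most five. Let $G\ge H$ satisfy
\[
\sum_Ig_I\le G,\qquad g_I:=\int_I\bigl(|u-u_I|^2+|v-u_I|^2\bigr).
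\]
If $H^2G$ is sufficiently small, then by inserting at most $N_2$ segments into $v$ at partition points one obtains a path from $q_0$ with the same endpoint as $u$. Their total length is at most $C(H^2G)^{2/r}$. The constants depend only on $M$, $\cK$, and the system.
\end{lemma}

\begin{proof}
Put $s=(H^2G)^{1/3}$. Then $H\le s$, and $H^{k-1}G\le s^k$ for $k\ge3$.

On $I$, expand the signatures of $u$ and $v$ about the constant control $u_I$. At a level $k\le6$, the terms linear in $u-u_I$ or $v-u_I$ are integrals against polynomials of degree at most $k-1$, so they agree. The terms with at least two such factors are $O(H^{k-1}g_I)$ by the Cauchy--Schwarz inequality. The first two levels agree exactly.

Let $\psi_I$ be the flow of $v|_I$ followed by the reversal of $u|_I$. This path has signature $1+(S(v)-S(u))S(u)^{-1}$. Its first two levels vanish, and its $k$th level is $O(H^{k-1}g_I)$ for $3\le k\le6$. Since the logarithm is a Lie series, the levels $k=3,4,5$ are Lie elements. They define vector fields $A_{I,k}$.

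Let $\Phi_t$ be the flow of $u$ from time $0$ to time $t$, and let $t_I$ be the left endpoint of $I$. The flow of $v$ is the ordered composition of the maps $\Phi_{t_I}^{-1}\psi_I\Phi_{t_I}$, followed by $\Phi_1$. By \eqref{eq:chen}, in a chart about $q_0$,
\[
\Phi_{t_I}^{-1}\psi_I\Phi_{t_I}(x)=x+\sum_{k=3}^5(\Phi_{t_I}^*A_{I,k})(x)+O(H^5g_I+|I|^7).
\]
The $C^1$ norms of the displayed fields sum to $O(s^3)$, and the remainders sum to $O(s^6)$. All intermediate points are thus within $O(s^3)$ of $q_0$, and the composition sends $q_0$ to
\begin{equation}
\label{eq:total}
q_0+\sum_{k=3}^5\sum_I(\Phi_{t_I}^*A_{I,k})(q_0)+O(s^6).
\end{equation}
Suppose we insert a bounded number of paths of length $O(s)$ whose first two levels vanish. The same computation applies, and their levels $3$, $4$, $5$ are added to \eqref{eq:total}.

We now treat $k=3,4,5$ in turn. The level $k$ sum is a linear combination of vectors $(\Phi_{t_I}^*B)(q_0)$, where $B$ is a bracket of length $k$, and the absolute values of its coefficients sum to $O(s^k)$. By Carath\'eodory's theorem it can be written with at most $\nu+1$ of these vectors and the same bound. At the corresponding times insert commutator paths with the opposite coefficients. They have length $O(s)$, cancel level $k$, leave the lower levels unchanged, and contribute $O(s^j)$ to each level $j>k$.

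After these three stages the endpoint error is $O(s^6)$. Theorem \ref{thm:ballbox} removes it with $N_0$ final segments of length $O(s^{6/r})$. Since $s\le s^{6/r}$, the lemma follows.
\end{proof}

\subsection{Oscillation of Optimal Controls}

\begin{lemma}
\label{lem:osc}
Let $u$ be optimal for the continuous problem. For every partition of $[0,1]$ into intervals of length at most $H\le1$,
\[
\sum_I\int_I|u-u_I|^2\le CH^\alpha.
\]
\end{lemma}

\begin{proof}
Let $G(H)$ be $H$ plus the supremum of the left-hand side over all such partitions. This function is bounded and nondecreasing. Put $R=(H^2G(H))^{2/r}$. Fix a partition, let $P_K$ be the orthogonal projection onto piecewise polynomials of degree at most $K$, and let $E_K=\|u-P_Ku\|^2$.

For $K\ge5$ write $\rho=u-P_{K-1}u$ and $\tilde\rho=P_Ku-P_{K-1}u$. On each $I$ a primitive of $P_{K-1}u$ is orthogonal to $\rho-\tilde\rho$. Hence \eqref{eq:omega} gives
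\[
|\cA_I(u)-\cA_I(P_Ku)|=|\cA_I(\rho)-\cA_I(\tilde\rho)|\le\ve_K|I|\int_I|\rho|^2.
\]
Here $\ve_K\to0$, because integration is a compact operator on $L^2[0,1]$ and both $\rho$ and $\tilde\rho$ are orthogonal to the polynomials of degree less than $K$.

Use Lemma \ref{lem:area} on each $I$ to obtain $v=P_Ku+w$ with the same areas as $u$. For $K$ larger than some $K_0(m)$ we have $\int_I|w|^2\le\frac12\int_I|\rho|^2$. Thus $v$ is bounded by a constant $C_K$, the numbers $g_I$ sum to at most $CG(H)$, and
\[
\|v\|^2\le V-E_K+\tfrac12E_{K-1}.
\]
When $H$ is small in terms of $K$, Lemma \ref{lem:repair} gives a path from $q_0$ to $q_*$ of length at most $\|v\|+C_KR$. This length is at least $\sqrt V$, and so $E_K\le\frac12E_{K-1}+C_KR$. By iteration,
\begin{equation}
\label{eq:EK}
E_K\le C2^{-K}G(H)+C_KR\qquad(K\ge0),
\end{equation}
with $C$ independent of $K$.

Now take any partition of mesh at most $H/K$, where $K\ge5$. Group its intervals into a coarse partition with lengths in $[H/4,H]$, and apply \eqref{eq:EK} to the latter. The Markov inequality in $L^2$, applied to each $P_ku-P_{k-1}u$, bounds the piecewise derivative:
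\[
H\|(P_Ku)'\|\le C\sum_{k=1}^Kk^2E_{k-1}^{1/2}\le CG(H)^{1/2}+C_KR^{1/2}.
\]
The distance in $L^2$ from $u$ to the step functions of the fine partition is at most $E_K^{1/2}+(H/K)\|(P_Ku)'\|$. Therefore
\[
G(H/K)\le H+C(2^{-K}+K^{-2})G(H)+C_KR.
\]
Fix $K$ so that $C(2^{-K}+K^{-2})\le1/(4K)$. Since $R=G(H)^{2/r}(H^\alpha)^{1-2/r}$, Young's inequality yields
\[
G(H/K)\le\frac1{2K}G(H)+CH^\alpha
\]
for all $H$ below some $H_0$. As $\alpha\le1$, the ratio $G(H)/H^\alpha$ stays bounded along $H=H_0K^{-j}$. Monotonicity gives the bound for all $H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Let $u$ be optimal for the continuous problem. We reserve $k=N_2+\lceil n^{1-\alpha}\rceil$ steps. Divide $[0,1]$ into $n-k$ equal cells and group these into intervals $I$ of between $N_1$ and $2N_1$ cells.

A polynomial of degree at most five with mean zero on six cells has six roots and so vanishes. Consequently step functions on $I$ can have arbitrary moments up to degree five. Choose one, $v_0$, with the same moments as $u$ and with
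\[
\|v_0-u_I\|_{L^2(I)}\le C\|u-u_I\|_{L^2(I)}.
\]
By \eqref{eq:omega}, the areas of $v_0$ and $u$ differ by at most $C|I|\int_I|u-u_I|^2$. Lemma \ref{lem:area} corrects the area and gives a step function $v$ which satisfies the same estimate as $v_0$. In particular $v$ is bounded, and Lemma \ref{lem:osc} gives
\[
\|v\|^2=\sum_I\int_I\bigl(|u_I|^2+|v-u_I|^2\bigr)\le V+Cn^{-\alpha}.
\]

Apply Lemma \ref{lem:repair} with $H=C/n$ and $G=Cn^{-\alpha}$. Since $2(2+\alpha)/r=\alpha$, the inserted segments have total length $O(n^{-\alpha})$. We cut them into $k$ segments of length $O(1/n)$, allowing trivial ones. By \eqref{eq:cost},
\[
V_n\le n\left(\frac{\|v\|^2}{n-k}+\frac{Ck}{n^2}\right)\le V+Cn^{-\alpha}.
\]

For the last assertion, let $(\Delta_j)$ be the increments of an optimal sequence and fix $i$. For large $n$ there is a run of $N_0+1$ consecutive steps, not containing step $i$, on which $\sum|\Delta_j|^2\le CV_n/n^2$. By Theorem \ref{thm:ballbox} we can replace this run by $N_0$ segments, increasing $\sum|\Delta_j|^2$ by at most $CV_n/n^2$. We use the free step to cut segment $i$ in half, which decreases the sum by $|\Delta_i|^2/2$. Optimality now gives $|\Delta_i|^2\le CV_n/n^2$.
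\end{proof}

\section{Abnormal Minimizers and the First-Order Barrier}
\label{sec:abn}

In this section $m=2$ and the fields $X_1,X_2$ are pointwise independent.

\begin{definition}
Let $\gamma$ be a trajectory defined near $t=0$, with smooth control $\bar u$ and $|\bar u|=1$. It is \emph{regular abnormal} if some solution of the adjoint equation $\dot\lambda=-DX_{\bar u}(\gamma)^*\lambda$ annihilates $X_1$, $X_2$, and $[X_1,X_2]$ along $\gamma$, and at no time annihilates all brackets of length three. The arc $\gamma|_{[0,T]}$ has \emph{corank one} if the differential of the endpoint map at $\bar u|_{[0,T]}$ has rank $\nu-1$. The \emph{development} of $\gamma$ is the plane curve $t\mapsto\int_0^t\bar u$.
\end{definition}

For example, on $\R^3$ let $X_a=\partial_{x_a}+A_a(x_1,x_2)\partial_z$, and suppose that zero is a regular value of $\partial_1A_2-\partial_2A_1$. The standing assumptions hold with $r=3$. Lifts of the zero curves of this function are regular abnormal and have corank one, with $\lambda=dz-A_1dx_1-A_2dx_2$. The case of a circle is Montgomery's example \cite{Montgomery}.

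\subsection{Rigidity}

Fix a regular abnormal trajectory $\gamma$. Near $\gamma(0)$, rotate $(X_1,X_2)$ through a smooth state-dependent angle to obtain a frame $(X,Y)$ with $\dot\gamma=X(\gamma)$. Let $\iota(w)$, $w\in\R^{\nu-2}$, parametrize a submanifold transverse to $X$ and $Y$, with $\iota(0)=\gamma(0)$. In the coordinates $(x,y,w)\mapsto e^{yY}e^{xX}\iota(w)$ we have
\[
\gamma(t)=(t,0,0),\qquad Y=\partial_y,\qquad X=\partial_x+yZ
\]
for a smooth vector field $Z$.

Since $\lambda$ annihilates $X_1$ and $X_2$, it also solves the adjoint equation of $X$. Its $w$ components are therefore constant, and we may assume that $\lambda=dz$, where $z$ is one of the coordinates $w$. Along $\gamma$ it annihilates $[Y,X]$ and, by differentiation, $[X,[Y,X]]$. Hence it does not annihilate $[Y,[Y,X]]$. After changing the sign of $z$ and shrinking the chart if necessary,
\[
Z^z=\mu(x,y)\,y+O(|w|),\qquad\mu\ge\mu_0>0,
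\]
with $\mu$ smooth.

We write any trajectory in the chart as $\dot q=aX+bY$. Then $a^2+b^2=|u|^2$ and
\begin{equation}
\label{eq:normalform}
\dot x=a+ayZ^x,\qquad\dot y=b+ayZ^y,\qquad\dot w=ayZ^w.
\end{equation}
If the trajectory starts at $w=0$, then $|w|\le C\|ay\|_1$, and the terminal value of $z$ satisfies
\begin{equation}
\label{eq:z}
\Bigl|z-\int a\mu y^2\Bigr|\le C_0\|ay\|_1^2.
\end{equation}

We take $q_0=\gamma(0)$ and $q_*=\gamma(T)$. In the proofs we rescale time to $[0,T]$ and put
\[
\delta=\int_0^T|u|^2-T,\qquad\sigma^2=\int_0^T\bigl((a-1)^2+b^2\bigr).
\]
The cost of $u$, on the original interval $[0,1]$, is $T^2+T\delta$.

\begin{lemma}
\label{lem:rigid}
There is $T_0>0$ such that for $T\le T_0$, every control from $\gamma(0)$ to $\gamma(T)$ with $\delta\le T$ satisfies
\begin{gather}
\label{eq:conc}
\|y\|\le C\sigma\|y\|_\infty,\\
\label{eq:excess}
|\delta-\sigma^2|\le C\sigma^3,\qquad\sigma^2\le2\delta,\qquad\|q-\gamma\|_\infty+\|u-\bar u\|\le C\sigma.
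\end{gather}
In particular $\gamma$ is the unique minimizer and $V=T^2$.
\end{lemma}

\begin{proof}
Choose $T_0$ so that the closed ball of radius $4T_0$ about $\gamma(0)$ lies in the chart and $16C_0T_0\le\mu_0$. The constants in this proof do not depend on $T$. We have $\|ay\|_1^2\le2T\|y\|^2$, so \eqref{eq:z} with $z=0$ gives
\[
\int\mu y^2\le\int(1-a)\mu y^2+2C_0T\|y\|^2\le C\sigma\|y\|_\infty\|y\|+\tfrac18\mu_0\|y\|^2.
\]
This proves \eqref{eq:conc}.

By \eqref{eq:normalform}, $\|\dot y\|\le\sigma+C\sqrt T\|y\|_\infty\le\sigma+CT\|\dot y\|$. Thus $\|\dot y\|\le2\sigma$ for small $T$, and $\|y\|_\infty^2\le4\sigma\|y\|$. Together with \eqref{eq:conc} this gives $\|y\|\le C\sigma^3$. Since $x(T)=T$,
\[
|\delta-\sigma^2|=2\Bigl|\int(a-1)\Bigr|=2\Bigl|\int ayZ^x\Bigr|\le C\sqrt T\sigma^3.
\]
As $\sigma\le3\sqrt T$, the right-hand side is at most $\sigma^2/2$ for small $T$. The bound on $q-\gamma$ follows by integrating \eqref{eq:normalform}. Finally, $|u-\bar u|\le|a-1|+|b|+C|q-\gamma|$.
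\end{proof}

Inequality \eqref{eq:conc} says that a nearly optimal path can leave $\gamma$ only if its deviation is concentrated in time. A time mesh limits how far this concentration can go.

\subsection{The Two-Step Pause}

\begin{theorem}
\label{thm:pause}
Let $\gamma$ be regular abnormal and $0<T\le T_0$. Suppose that $\gamma|_{[0,T]}$ has corank one and that $\bar u$ is not constant on $[0,T]$. Then for $q_0=\gamma(0)$ and $q_*=\gamma(T)$,
\begin{equation}
\label{eq:two}
V_n=V\left(1+\frac2n+O(n^{-3/2})\right).
\end{equation}
For any choice of optimal control sequences there are indices $j=j(n)$ such that, as $n\to\infty$,
\begin{equation}
\label{eq:pause}
|u_j|+|u_{j+1}|\to0,\qquad\max_{i\ne j,j+1}|u_i-T\bar u(iT/n)|\to0.
\end{equation}
\end{theorem}

The coefficient $2$ comes from the following inequality. The numbers $m_i$ in it are proportional to the integrals, over consecutive cells, of the square of a piecewise linear function.

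\begin{lemma}
\label{lem:seven}
Given real numbers $y_{-3},\dots,y_4$, let $m_i=y_i^2+y_iy_{i+1}+y_{i+1}^2$ for $|i|\le3$. If $m_0=\max m_i>0$, then
\[
2\sum m_i^2\le\Bigl(\sum m_i\Bigr)^2.
\]
Equality holds only when two adjacent $m_i$ are equal and the others vanish.
\end{lemma}

\begin{proof}
Let $\Sigma=\sum m_i$. If $m_0\le\Sigma/2$, then $2\sum m_i^2\le2m_0\Sigma\le\Sigma^2$, with equality only if each $m_i$ is $0$ or $\Sigma/2$. In that case one of $y_0,y_1$ is nonzero, so the second nonzero term is $m_{-1}$ or $m_1$.

Otherwise put $L'=m_{-2}+m_{-3}$, $L=m_{-1}+L'$, $R'=m_2+m_3$, and $R=m_1+R'$. Then
\[
0<D:=m_0-L-R\le y_0y_1-y_{-1}(y_{-1}+y_0)-y_2(y_2+y_1).
\]
Completing the square twice gives $m_i+m_{i+1}\ge\frac67\max(y_i^2,y_{i+2}^2)$. If $-y_{-1}(y_{-1}+y_0)$ is positive, then $y_{-1}y_0<0$, and so $(y_{-1}+y_0)^2\le m_{-1}$. The last term is treated in the same way. Hence
\[
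D\le\tfrac76\sqrt{LR}+\sqrt{\tfrac76m_{-1}L'}+\sqrt{\tfrac76m_1R'}.
\]
By the Cauchy--Schwarz inequality, $D^2\le\frac{133}{36}(LR+m_{-1}L'+m_1R')$. We also have the identity $\Sigma^2-2(m_0^2+L^2+R^2)=4LR-D^2$. Since $\frac{133}{36}<4$, it follows that
\[
\Sigma^2-2\sum m_i^2\ge4(LR+m_{-1}L'+m_1R')-D^2>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pause}]
Put $h=T/n$. From now on constants may depend on $T$.

\medskip
\noindent\emph{Step 1: reaching all coordinates but $z$.}
Let $\xi\in\R^{\nu-2}$ denote the coordinates other than $x$ and $z$. By the corank assumption, the image of the differential of the endpoint map is $\ker dz$. Choose smooth variations $v_1,\dots,v_{\nu-2}$ whose images have independent $\xi$ components, and consider the controls
\[
(1+\tau)\bar u((1+\tau)t)+\sum_k\theta_kv_k(t),\qquad0\le t\le T.
\]
Let $\cE(\tau,\theta)$ be their endpoints. Then $(x,\xi)\circ\cE$ is a local diffeomorphism at the origin, and $\cE(\tau,0)=\gamma(T+T\tau)$.

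Average these controls over $n-2$ equal cells. This does not increase the energy. It changes the primitives of the controls by $O(h^2)$, and hence, by integration by parts and Gronwall's inequality, it changes the trajectories by $O(h^2)$ uniformly. The new endpoint maps also converge to $\cE$ in $C^1$, because the endpoint map is smooth on $L^2$.

By the inverse function theorem, every $(x,\xi)$ near $(T,0)$ is attained by an averaged control. The parameters depend continuously on $(x,\xi)$ and satisfy
\[
|\theta|\le C(|\xi|+h^2),\qquad|\tau|\le C(|x-T|+|\xi|+h^2).
\]
Along this trajectory $|y|\le C(|\theta|+h^2)$. If $|\xi|\le h^2$, then \eqref{eq:z} shows that its terminal $z$ and its energy satisfy
\begin{equation}
\label{eq:almost}
|z|\le C_1h^4,\qquad\int_0^T|u|^2\le T+C(|x-T|+h^2).
\end{equation}

\noindent\emph{Step 2: the upper bound.}
Let $e,e^\perp\in\R^2$ be the controls which give $X,Y$ at $\gamma(T)$. Fix $M$ with $\frac23\mu_0M^2>C_1$, put $\eta=Mh^{5/4}$, and let $|\ve|\le h^{3/2}$. Starting at $\gamma(T)$, follow the two segments with increments $\ve e+\eta e^\perp$ and $\ve e-\eta e^\perp$, parametrized by $t\in[0,2]$. Along them
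\[
a=\ve+O(\eta^2),\qquad b=\pm\eta+O(\eta^2),\qquad y=\eta\min(t,2-t)+O(\eta^2).
\]
By \eqref{eq:normalform} and \eqref{eq:z}, their endpoint $q_\ve$ satisfies
\[
x=T+O(h^{3/2}),\qquad\xi=O(h^{5/2}),\qquad z=\tfrac23\mu(T,0)\,\ve\eta^2+o(h^4).
\]
Step 1 gives a path of $n-2$ segments from $\gamma(0)$ to a point with the same $x$ and $\xi$ as $q_\ve$ and with $|z|\le C_1h^4$. The difference of the two $z$ coordinates is continuous in $\ve$ and has opposite signs at $\ve=\pm h^{3/2}$. Thus for some $\ve$ the path ends at $q_\ve$. Append the two segments in reverse. By \eqref{eq:cost} and \eqref{eq:almost},
\[
V_n\le n\left(\frac T{n-2}(T+Ch^{3/2})+Ch^{5/2}\right)\le T^2\left(1+\frac2n+Cn^{-3/2}\right).
\]

\noindent\emph{Step 3: a discrete trajectory cannot stay on $\gamma$.}
Let $u$ be a discrete optimal control, rescaled to $[0,T]$. By Step 2 and \eqref{eq:excess},
\begin{equation}
\label{eq:sigmaup}
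\sigma^2\le2h+Ch^{3/2}.
\end{equation}
In particular $|u_i|\le1+\sigma/\sqrt h\le3$. On each cell, therefore, $a$ and $b$ vary by $O(h)$, and any fixed smooth function of the state has bounded second derivative.

Differentiating $y(\gamma(t))=0$ twice gives $X_{\bar u}X_{\bar u}y=-X_{\dot{\bar u}}y=\pm|\dot{\bar u}|$ along $\gamma$. On some time interval this is bounded away from zero. By \eqref{eq:excess} and \eqref{eq:sigmaup}, $(q,u)$ lies within any prescribed distance of $(\gamma,\bar u)$ on all but a bounded number of cells. Hence $|\ddot y|=|X_{u_i}X_{u_i}y|\ge c$ throughout at least $cn$ cells. Each of them contributes at least $ch^5$ to $\int y^2$. With $f=\sqrt\mu\,y$ we obtain
\begin{equation}
\label{eq:background}
\|f\|^2\ge ch^4.
\end{equation}

\noindent\emph{Step 4: the lower bound.}
Let $\hat f$ be the piecewise linear interpolant of $f$. Both functions vanish at $0$ and $T$, and we extend them by zero. For the cell $I_i=[ih,(i+1)h]$ put
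\[
m_i=\|f\|^{-2}\int_{I_i}f^2,\qquad\hat m_i=\|f\|^{-2}\int_{I_i}\hat f^2,
\]
so that $\sum m_i=1$. Since $|f-\hat f|\le Ch^2$, inequality \eqref{eq:background} gives $|m_i-\hat m_i|\le C\sqrt h$.

Let $W$ consist of seven consecutive cells, centered at one which maximizes $\hat m_i$, and let $\rho=\sum_{i\notin W}m_i$. Lemma \ref{lem:seven}, applied to the $\hat m_i$, gives
\[
2\sum_{i\in W}m_i^2\le(1-\rho)^2+C\sqrt h,\qquad\max_im_i\le\frac{1-\rho}{\sqrt2}+C\sqrt h.
\]
Therefore
\begin{equation}
\label{eq:mnorm}
2\sum_im_i^2\le(1-\rho)^2+\sqrt2\rho(1-\rho)+C\sqrt h\le(1-0.29\rho)^2+C\sqrt h.
\end{equation}

Next we estimate $\|ay\|_1$ separately on $W$ and on its complement:
\[
\|ay\|_1\le\bigl(C\sqrt h+\sqrt{2T\rho/\mu_0}\bigr)\|f\|.
\]
Since $16C_0T\le\mu_0$, formula \eqref{eq:z} implies $\int af^2\le(\rho/4+Ch)\|f\|^2$. Let $a_i$ be the mean of $a$ on $I_i$. Then $h\sum(1-a_i)^2\le\sigma^2$, and
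\begin{equation}
\label{eq:cs}
1-\frac\rho4-Ch\le\sum_im_i(1-a_i)\le\frac\sigma{\sqrt h}\Bigl(\sum_im_i^2\Bigr)^{1/2}.
\end{equation}
Combining \eqref{eq:mnorm} and \eqref{eq:cs} we find
\begin{equation}
\label{eq:sigmalow}
\frac\sigma{\sqrt{2h}}\ge1+\frac\rho{25}-C\sqrt h.
\end{equation}
Thus $\delta\ge2h-Ch^{3/2}$ by \eqref{eq:excess}, which completes the proof of \eqref{eq:two}.

\medskip
\noindent\emph{Step 5: the pause.}
By \eqref{eq:sigmaup} and \eqref{eq:sigmalow} we have $\rho\to0$. Then \eqref{eq:mnorm} and \eqref{eq:cs} give $\sum m_i^2\to\frac12$. The nodal values of $\sqrt h\,\hat f/\|f\|$ on $W$ are bounded, and each of their limit points is a case of equality in Lemma \ref{lem:seven}. Hence there are indices $j$ with $m_j,m_{j+1}\to\frac12$.

The first inequality in \eqref{eq:cs} now gives $(1-a_j)+(1-a_{j+1})\ge2-o(1)$. Since $\sigma^2/h\to2$, this forces $a_j,a_{j+1}\to0$ and
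\[
\int_{[0,T]\setminus(I_j\cup I_{j+1})}(a-1)^2+\int_0^Tb^2=o(h).
\]
Because $a$ and $b$ vary by $O(h)$ on each cell, $(a,b)\to(0,0)$ on $I_j\cup I_{j+1}$ and $(a,b)\to(1,0)$ uniformly elsewhere. Since $q\to\gamma$ uniformly, this is \eqref{eq:pause}.
\end{proof}

\subsection{Costates and Exact Penalization}

For the system \eqref{eq:scheme}, the necessary conditions of \cite{KG} take the form
\begin{equation}
\label{eq:costate}
p_i=D_qF(q_i,u_i)^*p_{i+1},\qquad D_uF(q_i,u_i)^*p_{i+1}=2\lambda_0u_i/n,
\end{equation}
where $\lambda_0\in\{0,1\}$.

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:pause}, the following hold for large $n$.
\begin{enumerate}
\item[(i)] Every solution of \eqref{eq:costate} along an optimal sequence satisfies $|p_n|\ge c\lambda_0n$.
\item[(ii)] If the infimum of $J(\s u)+\kappa\dist(q_n,q_*)$ over all control sequences equals $V_n$, then $\kappa\ge cn^3$.
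\end{enumerate}
\end{corollary}

\begin{proof}
In the chart, $D_qF=I+O(1/n)$ and $nD_uF=(X_1,X_2)(q_i)+O(1/n)$. Hence \eqref{eq:costate} implies $\lambda_0|u_{i+1}-u_i|\le C|p_n|/n$. By \eqref{eq:pause}, one of these differences tends to $T$. This proves (i).

For (ii), repeat Step 1 with $n$ cells and $(x,\xi)=(T,0)$. This gives a sequence of cost at most $V+Cn^{-2}$ which misses $q_*$ by $O(n^{-4})$. Thus $V_n\le V+Cn^{-2}+C\kappa n^{-4}$, and \eqref{eq:two} gives the claim.
\end{proof}

\subsection{Controls of Higher Degree}

One might hope to recover a higher order by approximating $\bar u$ more accurately. The next theorem rules this out.

\begin{theorem}
\label{thm:barrier}
Suppose that $Q$, $X_1$, $X_2$, and the regular abnormal trajectory $\gamma$ are real-analytic. Let $T>0$ be sufficiently small, and suppose that no nontrivial subarc of the development of $\gamma|_{[0,T]}$ is traced by a polynomial map $\R\to\R^2$. For every $k\ge0$ there is $c>0$ with the following property. If $u$ steers $\gamma(0)$ to $\gamma(T)$ and is polynomial of degree at most $k$ on each cell of a partition of $[0,1]$ whose shortest cell has length $h_*$, then
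\[
\int_0^1|u|^2\ge V+ch_*.
\]
In particular, if $r\le6$, the error in the optimal value on $n$ equal cells lies between $c/n$ and $C/n$ for large $n$, for every fixed degree.
\end{theorem}

\begin{proof}
We use an instance of Bautin's method; compare \cite{RY}.

\begin{lemma}
\label{lem:bautin}
If $\phi(s,\theta)$ is real-analytic near $[0,1]\times\Theta$, where $\Theta$ is compact, then $\|\phi(\cdot,\theta)\|_\infty\le C\|\phi(\cdot,\theta)\|$ uniformly for $\theta\in\Theta$.
\end{lemma}

\begin{proof}
The ring of analytic germs at a point is Noetherian. On a compact product neighborhood of any point we therefore have $\partial_s^N\phi=\sum_{l<N}c_l\,\partial_s^l\phi$ with analytic coefficients $c_l$. Consider the solutions of this linear equation with initial data of unit norm. By compactness, their supremum norms are bounded above and their $L^2$ norms are bounded below, on the part of the neighborhood lying over $[0,1]$. A finite cover completes the proof.
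\end{proof}

The frame $(X,Y)$ and the coordinates can be chosen analytic. Rescale time to $[0,T]$; we may assume $\delta\le T$. After a cell is rescaled to $[0,1]$, the function $y$ on it depends analytically on time, on the initial state, and on the polynomial control. These parameters lie in a fixed compact set, because the whole path has length at most $2T$. Lemma \ref{lem:bautin} gives
\[
\|y\|_\infty\le Ch_*^{-1/2}\|y\|.
\]
If $y\not\equiv0$, then \eqref{eq:conc} and \eqref{eq:excess} imply $2\delta\ge\sigma^2\ge ch_*$, as required.

If $y\equiv0$, then \eqref{eq:normalform} gives $q(t)=\gamma(x(t))$ and $u=\dot x\,\bar u(x)$. On some cell, $x$ covers a nontrivial subinterval of $[0,T]$. There the polynomial $\int_0^tu$ traces a subarc of the development, contrary to hypothesis. The upper bound for $r\le6$ follows from Theorem \ref{thm:conv}.
\end{proof}

No arc of a circle is traced by a polynomial map. Theorems \ref{thm:pause} and \ref{thm:barrier} therefore apply to the example on $\R^3$ above, with polynomial $A_a$ and $\partial_1A_2-\partial_2A_1=x_1^2+x_2^2-1$. In particular, the first-order estimate in \eqref{eq:conv} is sharp already for $r=3$.

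\section{Slow Convergence on Nilpotent Lie Groups}
\label{sec:slow}

Let $G_r$ be the simply connected free nilpotent Lie group of step $r$ on two generators, with the corresponding left-invariant fields $X_1,X_2$. It satisfies the standing assumptions. Two controls steer the identity to the same point of $G_r$ exactly when their signatures agree up to level $r$.

\begin{theorem}
\label{thm:slow}
There is an arc of the parabola $x_2=x_1^2$ with the following property. For every $\beta>0$ there is $r$ such that the horizontal lift of the arc to $G_r$ is the unique minimizer between its endpoints, and
\[
V_n-V\ge n^{-\beta}
\]
for all sufficiently large $n$.
\end{theorem}

The proof uses a hierarchy of constraints, each of which forces the one below it to hold approximately on a shorter time scale. We need the following interpolation estimates.

\begin{lemma}
\label{lem:interp}
For each $k\ge1$ there are $c,C>0$ with the following property. Suppose that functions $g=g^{(0)},g^{(1)},\dots,g^{(k)}$ on an interval $I$ satisfy
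\[
\dot g^{(l)}=ag^{(l+1)}\quad(l<k),\qquad|g^{(k)}|\le M,\qquad\int_I|a-1|^2\le B,
\]
where $0<B\le c|I|$. Then:
\begin{enumerate}
\item[(i)] $|I|^l\|g^{(l)}\|_\infty\le C(|I|^{-1/2}\|g\|+M|I|^k)$ for $l\le k$;
\item[(ii)] if $|\int_Iag^2|\le M^2B^{2k+1}$, then $\|g\|_\infty\le CMB^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), rescale so that $I=[0,1]$, and let $x(t)=\int_0^ta$. Let $P$ be the polynomial of degree less than $k$ with $P^{(l)}(0)=g^{(l)}(0)$ for $l<k$. Downward induction on $l$ gives $|g^{(l)}-P^{(l)}(x)|\le CM$. Since $|x(t)-t|\le\sqrt c$, equivalence of norms on polynomials gives $\|P\circ x-P\|\le\frac12\|P\|$ for small $c$. Hence $\|P\|\le2\|g\|+CM$, and (i) follows.

For (ii) we have $\|g\|^2\le\sqrt B\|g\|_\infty\|g\|+M^2B^{2k+1}$, and so $\|g\|\le\sqrt B(\|g\|_\infty+MB^k)$. Apply (i) on subintervals of length $\Lambda B$, with $\Lambda$ large:
\[
\|g\|_\infty\le C\Lambda^{-1/2}(\|g\|_\infty+MB^k)+CM(\Lambda B)^k.
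\]
Fix $\Lambda$ so that $C\Lambda^{-1/2}\le\frac12$, and decrease $c$ so that $\Lambda B\le|I|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
For a plane curve $(x_1,x_2)=\int_0^tu$ put $f_0=x_2-x_1^2$. The parabola lifts to a regular abnormal trajectory of the system on $\R^3$ obtained by adding $\dot z=f_0^2u^1$. Fix an arc from the origin, with $x_1$ increasing, whose length $T$ is small enough for Lemma \ref{lem:rigid} and whose unit control satisfies $\bar u^1\ge\frac12$.

Choose an integer $N\ge1$ with $2/(N+1)<\beta$. Put $k_1=5N+6$ and $k_{i+1}=(N+1)(2k_i+1)$. For $1\le i\le N$ define
\[
f_i^{(k_i)}=\int_0^tf_{i-1}^2\,dx_1,\qquad f_i^{(l)}=\int_0^tf_i^{(l+1)}\,dx_1\quad(l<k_i),\qquad f_i=f_i^{(0)}.
\]
Products of iterated integrals are linear combinations of iterated integrals. Hence, for some $r$, the signature up to level $r$ determines all the numbers $\int_0^Tf_i^2\,dx_1$. They vanish for the parabola. Every competitor in $G_r$ therefore satisfies
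\begin{equation}
\label{eq:hier}
\int_0^Tf_i^2\,dx_1=0\qquad(0\le i\le N).
\end{equation}
The case $i=0$ and Lemma \ref{lem:rigid} show that the lifted arc is the unique minimizer.

Let $h=T/n$ and $\ve=h^{1/(N+1)}$. It suffices to show that, for large $n$, no discrete competitor has $\delta\le\ve^2$. Suppose that one does. Its length is bounded, so all the $f_i^{(l)}$ are bounded, and \eqref{eq:excess} gives $\|u-\bar u\|^2\le C\ve^2$. Take $\int_0^t\bar u^1$ as the new time variable. The cells then have length comparable to $h$. We now write $a=u^1/\bar u^1$ for the derivative of $x_1$, so that $\int|a-1|^2\le C\ve^2$.

We claim that for $1\le j\le N$ there is an interval $I_j$, of length comparable to $\ve^j$, such that
\begin{equation}
\label{eq:induct}
\int_{I_j}|a-1|^2\le C\ve^{j+2},\qquad\sup_{I_j}|f_i|\le C\ve^{(j+1)k_i}\quad(1\le i\le N+1-j).
\end{equation}
By \eqref{eq:hier} and Lemma \ref{lem:interp}(ii), $|f_i|\le C\ve^{2k_i}$ at all times for $1\le i\le N$. The pigeonhole principle then provides $I_1$.

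Suppose that \eqref{eq:induct} holds for some $j\le N$. On $I_j$ the function $x_1(t)-t$ varies by $O(\ve^{j+1})$. We can thus choose a smooth function $\psi$, with $|\psi^{(l)}|\le C_l\ve^{-jl}$, which equals one on the image under $x_1$ of the middle third of $I_j$ and vanishes near the images of its first and last tenths. For $0\le i\le N-j$, integrating by parts $k_{i+1}+1$ times gives
\begin{equation}
\label{eq:local}
\Bigl|\int_{I_j}a\,\psi(x_1)^2f_i^2\Bigr|=\Bigl|\int_{I_j}a\,(\psi^2)^{(k_{i+1}+1)}(x_1)\,f_{i+1}\Bigr|\le C\ve^{k_{i+1}}.
\end{equation}

Let $j<N$ and $1\le i\le N-j$. Lemma \ref{lem:interp}(i) gives $|f_i^{(l)}|\le C\ve^{j(k_i-l)}$ on $I_j$. Put $g=\psi(x_1)f_i$ and define $g^{(l)}$ by the Leibniz rule. Then $\dot g^{(l)}=ag^{(l+1)}$ and $|g^{(k_i)}|\le C$. Since $k_{i+1}\ge(j+2)(2k_i+1)$, inequality \eqref{eq:local} allows us to apply Lemma \ref{lem:interp}(ii) with $B=C\ve^{j+2}$. We obtain $|f_i|\le C\ve^{(j+2)k_i}$ on the middle third of $I_j$. The pigeonhole principle provides $I_{j+1}$ inside this third, and the claim is proved.

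Finally take $j=N$. The interval $I_N$ has length comparable to $h/\ve$, while $\int_{I_N}|a-1|^2\le C\ve h$. Since $u^1$ is constant on cells, $a\ge\frac12$ on every cell contained in $I_N$, for large $n$. The integrand on the left of \eqref{eq:local} with $i=0$ is therefore nonnegative. On a cell in the middle third we have, in the original time, $\ddot f_0=-2(u^1)^2\le-\frac18$. That cell contributes at least $ch^5$ to the integral. Hence
\[
c\ve^{5N+5}=ch^5\le C\ve^{k_1}=C\ve^{5N+6},
\]
which is false for large $n$.
\end{proof}

\subsection{Discussion}

The results distinguish two losses of accuracy. The loss in Theorem \ref{thm:slow} is caused by poor approximation, and a higher degree removes it. Indeed, if a minimizer is smooth, then projecting its control onto polynomials of degree $r-1$ on $n-N_0$ cells moves the endpoint by $O(n^{-r})$. Theorem \ref{thm:ballbox} then restores the endpoint at a cost $O(1/n)$.

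The loss in Theorems \ref{thm:pause} and \ref{thm:barrier} is of a different kind. A path which leaves the abnormal arc can meet the endpoint condition cheaply only through a concentrated maneuver, and the mesh makes that maneuver occupy a time comparable to a cell. Under the hypotheses of Theorem \ref{thm:barrier}, a method of fixed degree can exceed first order only by using cells much shorter than $1/n$, or by giving up exactness in the dynamics or the endpoint.

We have not determined the best exponent for any fixed $r\ge7$. Theorem \ref{thm:slow} shows only that it tends to zero as $r\to\infty$. We have also not determined the coefficient in \eqref{eq:two} for long arcs or for corank greater than one, and systems with drift are outside the scope of these results.

\end{document}
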